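# ABOUT THE SOLUTION OF REAL SYMMETRIC NONDEFINITE SYSTEMS ON PLANE GRIDS BY THE FINITE SECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lanczos method for a nondefinite system is the finite section (Galerkin) method for a tridiagonal operator, and it is known to work at least at every other step. We study this phenomenon for boundedly invertible self-adjoint band operators on $\nu$-dimensional grids with a bounded number of unknowns per point. The main result is that it persists for every *real* symmetric operator of this kind in the plane. Between each square and the square enlarged by the bandwidth lies a section whose inverse is bounded independently of the size of the square. More generally, any finite set of unknowns can be enlarged to such a section within a bounded distance. The resulting Galerkin residuals are within a constant factor of the minimal ones. The constants, which are very large, depend only on the condition number, the bandwidth, and the number of unknowns per point. For complex Hermitian operators with $\nu\ge2$, and for real symmetric ones with $\nu\ge4$, every exhausting sequence of sections may be unstable. The real case $\nu=3$ is left open.

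**Key words.** finite section method, Galerkin method, Lanczos method, symmetric nondefinite operator, band operator, stability, upper and lower bounds

**AMS subject classifications.** 65J10, 65F10, 47B36

## 1. Introduction: the problem and its background

### 1.1. Description of the problem

Consider a system $Au=b$, where $A$ is a bounded self-adjoint operator in $\ell^2(\mathcal X)$ with a bounded inverse, and $\mathcal X$ is a finite or countable set of unknowns. The finite section method retains the unknowns and equations indexed by a finite set $S\subset\mathcal X$ and solves

$$A_Su_S=b_S. \tag{1.1}$$

A family of sections is *stable* if the norms $\|A_S^{-1}\|$ are bounded. For $A>0$ all families are stable. For nondefinite $A$, the matrix $A_S$ may be singular.

In the Lanczos basis, $A$ is tridiagonal, and (1.1) with $S=\{1,\dots,m\}$ is step $m$ of the Lanczos method. Knizhnerman [10, 11] showed that two consecutive steps cannot both be bad. In other words, the section has one boundary unknown, and it suffices to decide correctly whether to keep it.

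We ask whether such decisions suffice when the unknowns occupy a grid. The boundary then grows with the section and may carry waves that do not exist for $A$ itself. Some decision is certainly needed. If $A$ interchanges the two points of each domino in a domino tiling of $\mathbb Z^2$, then $A=A^T=A^{-1}$, yet every section with an odd number of points is singular.

### 1.2. Notation

Each unknown $j\in\mathcal X$ has a position $x_j\in\mathbb Z^\nu$, and at most $q$ unknowns share a position. Distances on the grid are measured in the maximum norm $|\cdot|$. We call $A=(a_{jk})$ a *band operator* of bandwidth $w\in\mathbb N$ if

$$a_{jk}=0\quad\text{for } |x_j-x_k|>w.$$

No periodicity or smoothness of the entries is assumed. Throughout, unless otherwise stated, $A$ is a self-adjoint band operator with

$$\|A\|\le1,\qquad d=1/\|A^{-1}\|>0 .$$

We put $\Lambda_m=\{j:|x_j|\le m\}$.

The submatrix of $V$ with rows $S$ and columns $T$ is $V_{ST}$, and $V_T=V_{TT}$, with $\det V_\emptyset=1$. Vectors are extended by zero when necessary. The identity is written as $1$, and the inverse of a singular matrix has norm $+\infty$. "Symmetric" means $V=V^T$, also for complex matrices. A *sign matrix* is a matrix $\Sigma=\operatorname{diag}(\sigma_j)$ with $\sigma_j=\pm1$. Finally,

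$$r_S=b-Au_S,\qquad \|r_I^{\rm MR}\|=\min_{v\in\ell^2(I)}\|b-Av\| .$$

### 1.3. Some existing results on finite sections

The theory of limit operators [17] tests the stability of a given sequence of sections by the invertibility of a family of auxiliary operators. Lindner [13] gives such a criterion for subsequences of homothetic sections in any dimension, together with examples similar to the domino one. These criteria do not assert that a stable sequence exists. One can avoid the question by using rectangular sections or normal equations [7], much as MINRES avoids the bad Lanczos steps.

Mehrmann and Poloni [14] proved that every Lagrangian subspace has a permuted graph basis with entries bounded by $\sqrt2$. In our setting this leads to a bound proportional to the number of boundary unknowns. On the negative side, operators with a nonzero Chern number are known to acquire spectrum in their gap when restricted to a half-space [16] and, in the plane, to regions with curved boundaries [5].

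### 1.4. Earlier every-other-step results and the aim of this paper

Let $r_m$ and $r_m^{\rm MR}$ be the Lanczos and MINRES residuals, and let $\beta_m$ be the off-diagonal Lanczos coefficient. Theorem 2.1 of [11] states that

$$\min(\|r_{m-1}\|,\|r_m\|)\le\frac{\sqrt2\,\beta_m}{d}\,\|r^{\rm MR}_{m-1}\|. \tag{1.2}$$

Related assertions appear in [6, 10] and, for zeros of orthogonal polynomials, in [3]. Remark 2.2 of [11] connects the phenomenon with the three-term recurrence.

We show that it reaches considerably further. The table answers the question whether *every* operator from Section 1.2 has a stable sequence of sections $S_m\supset\Lambda_m$.

| | $\nu=1$ | $\nu=2$ | $\nu=3$ | $\nu\ge4$ |
|---|---|---|---|---|
| real symmetric | yes | **yes** | open | no |
| complex Hermitian | yes | no | no | no |

Section 2 contains a reduction to the boundary and a bound in the spirit of [14], which settles $\nu=1$. Section 3 proves the main result, the real case $\nu=2$; to our knowledge, no general existence theorem was available there. Section 4 derives the negative entries from known index theorems.

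## 2. An upper bound in terms of the size of the boundary

In this section $I\subset J$ are finite sets such that

$$a_{jk}=0\quad\text{for } j\in I,\ k\notin J. \tag{2.1}$$

Let $B=J\setminus I$ and $s=|B|$, and let $P$ be the orthogonal projector of $\ell^2(J)$ onto $\ell^2(B)$. The first lemma turns the choice of a section into a choice of signs.

**LEMMA 2.1.** *The matrix $G=(A_J+\mathrm iP)^{-1}$ exists, and $\|G\|\le g:=6/d^2$. The matrix*

$$U=1-2\mathrm iG_B$$

*is unitary, and it is symmetric if $A$ is real. For some $\mu>0$ depending only on $d,w,q,\nu$,*

$$|u_{jk}|\le(1+4g)\,e^{-\mu|x_j-x_k|}. \tag{2.2}$$

*If $\Sigma$ is a sign matrix on $B$ and $S=I\cup\{j\in B:\sigma_j=-1\}$, then*

$$\|A_S^{-1}\|\le g\,\bigl(1+2\|(\Sigma-U)^{-1}\|\bigr). \tag{2.3}$$

*Proof.* Let $(A_J+\mathrm iP)v=y$. The imaginary part of $v^*y$ gives $\|Pv\|^2\le\|v\|\|y\|$. By (2.1), $Av$ coincides with $APv$ outside $J$. Hence

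$$d\|v\|\le\|Av\|\le\|y\|+2\|Pv\|\le\|y\|+\tfrac d2\|v\|+\tfrac2d\|y\| .$$

Thus $\|G\|\le g$ and $\|PG\|\le\sqrt g$. The same argument for $G^*$ gives $\|GP\|\le\sqrt g$.

The identity $G-G^*=-2\mathrm iG^*PG$, restricted to $B$, yields $U^*U=1$. If $A$ is real, then $G$ and $U$ are symmetric.

For (2.2) we use the argument of Combes and Thomas [2]. Fix $k$ and put $E=\operatorname{diag}(e^{\mu|x_j-x_k|})_{j\in J}$. Then

$$\|EA_JE^{-1}-A_J\|\le q(2w+1)^\nu(e^{\mu w}-1).$$

Choose $\mu$ so that the right-hand side equals $1/(2g)$. Then $\|EGE^{-1}\|\le2g$, and the $(j,k)$ entry gives (2.2).

Finally, let $\Sigma-U$ be nonsingular and $y\in\ell^2(S)$. Put

$$\phi=-(\Sigma-U)^{-1}PGy,\qquad v=G(y+2\mathrm i\phi).$$

Then

$$Pv=PGy+(1-U)\phi=(1-\Sigma)\phi,\qquad A_Jv-y=2\mathrm i\phi-\mathrm iPv=\mathrm i(1+\Sigma)\phi .$$

So $v\in\ell^2(S)$ and $A_Sv=y$. The bounds for $G$, $PG$, and $GP$ give (2.3). ∎

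We shall draw the signs with probability proportional to a squared determinant, as in volume sampling [4]. For a complex matrix $V$ of order $n$,

$$f(\Sigma):=\det(\Sigma-V)=\sum_T(-1)^{|T|}\det V_T\prod_{j\notin T}\sigma_j . \tag{2.4}$$

The products of signs are orthonormal for the uniform distribution, so

$$2^{-n}\sum_\Sigma|f(\Sigma)|^2=Z:=\sum_T|\det V_T|^2\ge1 .$$

Thus $V$ defines two probability distributions. We write $\mathbb E$ for the mean over sign matrices with probabilities $2^{-n}|f(\Sigma)|^2/Z$, and $\langle\cdot\rangle$ for the mean over index sets with probabilities $|\det V_T|^2/Z$. The matrix $R=(\Sigma-V)^{-1}$ exists with probability one.

**LEMMA 2.2.** *For every $V$,*

$$\mathbb E\operatorname{tr}(R\Sigma)=n-\langle|T|\rangle. \tag{2.5}$$

*If $V$ is symmetric or unitary, then*

$$\mathbb E\|R\|^2\le2n^2. \tag{2.6}$$

*Proof.* Let $f_F$ be the determinant of $\Sigma-V$ with the rows and columns in $F$ deleted. Jacobi's identity [8, Section 0.8] gives $\det R_F=f_F/f$. The function $f_F\prod_{j\in F}\sigma_j$ is the part of the sum (2.4) with $T\cap F=\emptyset$. By orthonormality,

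$$\mathbb E(\sigma_jR_{jj})=\frac1Z\sum_{T\not\ni j}|\det V_T|^2,\qquad \mathbb E|\det R_F|^2\le1 .$$

Summing the first relation over $j$ gives (2.5).

If $V$ is symmetric, so is $R$. If $V$ is unitary, then $Y=R\Sigma=(1-\Sigma V)^{-1}$ satisfies $Y+Y^*=1$. In both cases $|R_{jk}|=|R_{kj}|$, so for $j\ne k$

$$|R_{jk}|^2\le|R_{jj}R_{kk}|+|\det R_{\{j,k\}}| .$$

By the Cauchy–Schwarz inequality, $\mathbb E|R_{jk}|^2\le2$ for all $j,k$. This proves (2.6). ∎

**THEOREM 2.3.** *Under condition (2.1), there is a set $S$ with $I\subset S\subset J$ and*

$$\|A_S^{-1}\|\le6(1+3s)/d^2 .$$

*Proof.* By (2.6), some $\Sigma$ satisfies $\|(\Sigma-U)^{-1}\|\le\sqrt2\,s$. Apply (2.3). ∎

For $s=1$ this is an every-other-step statement, although the resulting residual bound has a worse constant than (1.2). For $I=\Lambda_m$ and $J=\Lambda_{m+w}$, it gives stability when $\nu=1$, since then $s\le2qw$. When $\nu=2$ it gives only $O(m)$.

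## 3. A uniform upper bound in the plane

The main result removes the dependence on the size of the boundary.

**THEOREM 3.1.** *Let $\nu=2$ and let $A$ be real symmetric. There are numbers $C$ and $\rho$, depending only on $d,w,q$, with the following properties.*

(a) *For every $m\ge1$ there is a set $S$ with $\Lambda_m\subset S\subset\Lambda_{m+w}$ and $\|A_S^{-1}\|\le C$.*

(b) *For every nonempty finite set $I_0\subset\mathcal X$ there is a set $S\supset I_0$, all of whose elements lie within distance $\rho$ of $I_0$, such that $\|A_S^{-1}\|\le C$.*

*For these sets, with $I_0=\Lambda_m$ in case (a), and for every $b\in\ell^2(\mathcal X)$,*

$$\|r_S\|\le(1+C)\|r^{\rm MR}_{I_0}\|,\qquad \|u-u_S\|\le(1+C)\min_{v\in\ell^2(I_0)}\|u-v\|. \tag{3.1}$$

The boundary of a plane region is one-dimensional. We therefore first study symmetric unitary matrices $U=(u_{jk})_{j,k=1}^s$ satisfying

$$\sum_{k:\,|j-k|\ge t}|u_{jk}|\le Ke^{-\alpha t}\qquad(1\le j\le s,\quad t=0,1,\dots,N), \tag{3.2}$$

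where $K\ge1$ and $\alpha>0$.

The plan is to choose the signs on long intervals so that almost no wave passes through them. These intervals cut the boundary into pieces of bounded length, which Lemma 2.2 can handle. By (2.5), the mean transmission through an interval of length $L$ is controlled by the deviation of $\langle|T|\rangle$ from $L/2$. We show that this deviation is $o(L)$ by a quantitative version of Landau's argument against long-range order in one dimension [12, §163]. The next lemma is the step for which symmetry is decisive.

**LEMMA 3.2.** *Let $h$ be a positive function of index sets with $h(T\cup\{j\})\le2h(T)$ for all $T,j$. Put*

$$\mathcal N_h(V)=\Bigl(\sum_Th(T)^2|\det V_T|^2\Bigr)^{1/2}.$$

*For complex symmetric matrices $V,V'$ of the same order,*

$$\mathcal N_h(V')\le\exp\Bigl(9\sum_{j\le k}|v_{jk}-v'_{jk}|\Bigr)\,\mathcal N_h(V).$$

*Proof.* It suffices to change one diagonal entry, or one symmetric pair of entries, by a number $\varepsilon$. For a fixed set $F$, consider the function of $T$ equal to $\det V_{T\setminus F}$ when $F\subset T$ and to zero otherwise. Its $h$-weighted Euclidean norm is at most $2^{|F|}\mathcal N_h(V)$.

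Changing $v_{jj}$ adds $\varepsilon\det V_{T\setminus\{j\}}$ to $\det V_T$ when $j\in T$. So $\mathcal N_h$ grows at most by the factor $1+2|\varepsilon|$.

Changing $v_{jk}=v_{kj}$, $j\neq k$, affects only the sets $T\supset\{j,k\}$. For them,

$$\det V'_T=\det V_T+2\varepsilon c-\varepsilon^2\det V_{T\setminus\{j,k\}},$$

where $c$ is the $(j,k)$ cofactor of $V_T$. By symmetry and Jacobi's identity,

$$c^2=\det V_{T\setminus\{j\}}\det V_{T\setminus\{k\}}-\det V_T\det V_{T\setminus\{j,k\}} .$$

Hence $2|c|\le\sum_{F\subset\{j,k\}}|\det V_{T\setminus F}|$. So $\mathcal N_h$ grows at most by the factor $1+9|\varepsilon|+4|\varepsilon|^2\le e^{9|\varepsilon|}$. ∎

**LEMMA 3.3.** *There is $\theta=\theta(K,\alpha)\in[2/3,1)$ with the following property. Let $U$ be symmetric and unitary and satisfy (3.2). Let $\Delta$ be an interval of $L=2^n\le N$ consecutive indices. Then, for the distribution defined by $V=U_\Delta$,*

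$$\bigl\langle(L/2-|T|)^2\bigr\rangle\le\theta^nL^2 .$$

*Proof.* Let $\Delta_1,\Delta_2$ be disjoint adjacent subintervals of $\Delta$, and put

$$M_p(T)=\tfrac12|\Delta_p|-|T\cap\Delta_p|,\qquad p=1,2.$$

We detach $\Delta_2$ and make its block unitary. For $j\in\Delta_2$, put $\eta_j=\sum_{k\notin\Delta_2}|u_{jk}|$, where $k$ ranges over all indices of $U$. By (3.2),

$$\sum_{j\in\Delta_2}\eta_j\le2K\sum_{t\ge1}e^{-\alpha t}\le\eta:=2K/\alpha .$$

Take the Takagi factorization [8, Section 4.4] $U_{\Delta_2}=Q\operatorname{diag}(\lambda_l)Q^T$, where $Q$ is unitary and $0\le\lambda_l\le1$. The matrix $W=QQ^T$ is symmetric and unitary. Since the rows of $U$ are unit vectors,

$$\sum_l|Q_{jl}|^2(1-\lambda_l)\le\sum_l|Q_{jl}|^2(1-\lambda_l^2)=\sum_{k\notin\Delta_2}|u_{jk}|^2\le\eta_j^2 .$$

By the Cauchy–Schwarz inequality, $|W_{jk}-u_{jk}|\le\eta_j\eta_k$ for $j,k\in\Delta_2$. Thus the symmetric matrix $V'=U_{\Delta\setminus\Delta_2}\oplus W$ satisfies

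$$\sum_{j\le k}|v_{jk}-v'_{jk}|\le\eta+\eta^2 .$$

By Jacobi's identity, complementary principal minors of a unitary matrix have equal moduli. So $|\det V'_T|$ is unchanged when $T\cap\Delta_2$ is replaced by its complement in $\Delta_2$. This replacement preserves $M_1$ and reverses the sign of $M_2$.

Consequently, the weights $h_\pm=1+|M_1\pm M_2|$ give $\mathcal N_{h_+}(V')=\mathcal N_{h_-}(V')$. Both are admissible in Lemma 3.2. Applying it twice, we obtain

$$\mathcal N_{h_+}(V)\le e^{18(\eta+\eta^2)}\mathcal N_{h_-}(V).$$

With $c_0=2e^{36(\eta+\eta^2)}$, it follows that

$$\langle(M_1+M_2)^2\rangle\le c_0\bigl(1+\langle(M_1-M_2)^2\rangle\bigr).$$

Substitute $(M_1-M_2)^2=2M_1^2+2M_2^2-(M_1+M_2)^2$ and put $\theta=c_0/(c_0+1)$. This gives

$$\langle(M_1+M_2)^2\rangle\le\theta\bigl(1+2\langle M_1^2\rangle+2\langle M_2^2\rangle\bigr). \tag{3.3}$$

Let $a_l$ be the maximum of $\langle(|\Delta'|/2-|T\cap\Delta'|)^2\rangle$ over the subintervals $\Delta'\subset\Delta$ of length $2^l$. Then $a_0=1/4$. By (3.3) and $\theta\ge1/2$,

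$$a_{l+1}+\tfrac12\le4\theta\,(a_l+\tfrac12).$$

Hence $a_n\le(4\theta)^n=\theta^nL^2$. ∎

Let $\Delta^-$ and $\Delta^+$ be the sets of all indices to the left and to the right of $\Delta$. For a sign matrix $\Sigma$ on $\Delta$ such that $R=(\Sigma-U_\Delta)^{-1}$ exists, define the *transmission matrix*

$$\Phi=U_{\Delta^+\Delta^-}+U_{\Delta^+\Delta}\,R\,U_{\Delta\Delta^-}. \tag{3.4}$$

**LEMMA 3.4.** *Under the assumptions of Lemma 3.3, there is a sign matrix $\Sigma$ on $\Delta$ such that*

$$\|R\|\le3L,\qquad\|\Phi\|^2\le\frac{5K}{\alpha}\,\theta^{n/2}.$$

*Proof.* Put $V=U_\Delta$ and $\omega=\operatorname{tr}\bigl(R(1-VV^*)R^*\bigr)$. Unitarity of $U$ gives $U_{\Delta\Delta^-}U_{\Delta\Delta^-}^*\le1-VV^*$, so

$$\|RU_{\Delta\Delta^-}\|^2\le\omega. \tag{3.5}$$

With $Y=R\Sigma$ we have $RV=Y-1$, whence $R(1-VV^*)R^*=Y+Y^*-1$. By (2.5) and Lemma 3.3,

$$\mathbb E\,\omega=L-2\langle|T|\rangle\le2L\theta^{n/2}.$$

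By Markov's inequality, $\omega>4L\theta^{n/2}$ has probability at most $1/2$. By (2.6), $\|R\|>3L$ has probability at most $2/9$. Fix a sign matrix of positive probability for which neither event occurs.

For a unit vector $\xi\in\ell^2(\Delta^-)$, put $\psi=\xi+RU_{\Delta\Delta^-}\xi$. Then $\|\psi\|^2\le1+\omega$ by (3.5). Moreover, $U\psi$ equals $\Sigma\psi$ on $\Delta$ and $\Phi\xi$ on $\Delta^+$.

Let $X$ be the diagonal matrix with entries $0$ on $\Delta^-$, successively $1,\dots,L$ on $\Delta$, and $L$ on $\Delta^+$. The components of $\psi$ and $U\psi$ have equal moduli on $\Delta$, so

$$L\|\Phi\xi\|^2=(U\psi)^*XU\psi-\psi^*X\psi=(U\psi)^*(XU-UX)\psi .$$

The absolute row and column sums of $XU-UX$ do not exceed

$$\max_j\sum_k|u_{jk}|\min(|j-k|,L)\le\sum_{t=1}^LKe^{-\alpha t}\le K/\alpha .$$

Therefore $\|\Phi\|^2\le(K/\alpha)(L^{-1}+4\theta^{n/2})$. Finally, $L^{-1}=2^{-n}\le\theta^{n/2}$. ∎

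**LEMMA 3.5.** *For all $K\ge1$ and $\alpha>0$ there are $N$ and $C_1$ with the following property. Every symmetric unitary matrix $U$ satisfying (3.2), whatever its order, admits a sign matrix $\Sigma$ with $\|(\Sigma-U)^{-1}\|\le C_1$.*

*Proof.* For an integer $n\ge4$, put

$$N=L=2^n,\qquad\ell=n^2\le L,\qquad\varepsilon=Ke^{-\alpha\ell},\qquad\tau=(5K/\alpha)^{1/2}\theta^{n/4}+52L^2\varepsilon .$$

Both $\ell\tau$ and $\ell L^2\varepsilon$ tend to zero as $n\to\infty$. Fix $n=n(K,\alpha)$ such that

$$8\ell\tau\le1,\qquad1400\,\ell L^2\varepsilon\le1. \tag{3.6}$$

Appending an identity block to $U$ preserves the assumptions, and the conclusion for the enlarged matrix implies the one for $U$. We may therefore split the indices into consecutive intervals

$$\Gamma_0,\ \Delta_1,\ \Gamma_1,\ \dots,\ \Delta_z,\ \Gamma_z,\qquad|\Gamma_p|=\ell,\quad|\Delta_p|=L .$$

Let $U'$ be obtained from $U$ by setting the entries with $|j-k|>\ell$ to zero. It is symmetric, $\|U-U'\|\le\varepsilon$, and $\|U'\|\le2$. It couples only equal or adjacent intervals of this list.

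*Signs on the long intervals.* On each $\Delta_p$, choose the signs by Lemma 3.4, with corresponding matrices $R_p$ and $\Phi_p$. Define $R'_p$ and $\Phi'_p$ in the same way, with the same signs and with $U'$ in place of $U$. Since $3L\varepsilon\le1/2$,

$$\|R'_p\|\le6L,\qquad\|R'_p-R_p\|\le18L^2\varepsilon .$$

Replacing the matrices in (3.4) one at a time gives

$$\|\Phi'_p-\Phi_p\|\le\varepsilon+12L\varepsilon+36L^2\varepsilon+3L\varepsilon\le52L^2\varepsilon .$$

Hence $\|\Phi'_p\|\le\tau$.

*Signs on the short intervals.* Put $\Gamma=\bigcup_p\Gamma_p$. Eliminating all the $\Delta_p$ from $\Sigma-U'$ leaves the Schur complement $\Sigma_\Gamma-\widetilde U$, where

$$\widetilde U=U'_\Gamma+\sum_pU'_{\Gamma\Delta_p}R'_pU'_{\Delta_p\Gamma}.$$

This matrix is symmetric, block tridiagonal, and independent of $\Sigma_\Gamma$. Its $(\Gamma_p,\Gamma_{p-1})$ block is a submatrix of $\Phi'_p$, so its block off-diagonal part has norm at most $2\tau$.

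Apply (2.6) to each diagonal block of $\widetilde U$. This gives signs on $\Gamma$ for which the block diagonal part of $\Sigma_\Gamma-\widetilde U$ has an inverse of norm at most $2\ell$. By the first inequality in (3.6),

$$\|(\Sigma_\Gamma-\widetilde U)^{-1}\|\le4\ell .$$

The block inversion formula now yields

$$\|(\Sigma-U')^{-1}\|\le6L+4\ell(1+12L)^2\le700\,\ell L^2 .$$

By the second inequality in (3.6), $\|(\Sigma-U)^{-1}\|\le C_1:=1400\,\ell L^2$. ∎

*Proof of Theorem 3.1.* Take $g$ and $\mu$ from Lemma 2.1, and put

$$q_0=q(2w+1)^2,\qquad\alpha=\frac{\mu}{8q_0},\qquad K=(1+4g)\,q\,e^{3\mu w/2}\sum_{z\in\mathbb Z^2}e^{-\mu|z|/2}.$$

Take $N$ and $C_1$ from Lemma 3.5, and set $a=N+2w$. All these numbers depend only on $d,w,q$.

*The region.* In case (a), let $\Omega=[-m,m]^2$. In case (b), tile the plane with the closed bricks

$$[a(2k+l),\,a(2k+l+2)]\times[al,\,a(l+1)],\qquad k,l\in\mathbb Z,$$

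and let $\Omega$ be the union of those containing the position of an element of $I_0$.

In both cases $\partial\Omega$ is a disjoint union of simple closed polygons, and

$$\text{any } y,y'\in\partial\Omega\text{ with }|y-y'|<a\text{ are joined in }\partial\Omega\text{ by an arc of length}\le2|y-y'|. \tag{3.7}$$

For the square this is clear. In case (b), $\partial\Omega$ consists of edges of the grid $a\mathbb Z^2$. Exactly three bricks meet at each vertex of that grid, so a vertex belongs to zero or two edges of $\partial\Omega$. Disjoint edges are at distance at least $a$. Thus the points in (3.7) lie on one edge or on two edges with a common vertex, which proves the claim.

Put

$$I=\{j:x_j\in\Omega\},\qquad J=\{j:\operatorname{dist}(x_j,\Omega)\le w\}.$$

Then (2.1) holds, and Lemma 2.1 provides a symmetric unitary matrix $U$ on $B=J\setminus I$.

*The numbering.* Assign to each $j\in B$ an integer point $y_j\in\partial\Omega$ with $|x_j-y_j|\le w$. Each point is assigned at most $q_0$ times. List the integer points of $\partial\Omega$ polygon by polygon. Within a polygon use the order first, last, second, last but one, and so on. Neighbours on a polygon are then at most two places apart in the list.

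Number the elements of $B$ by $1,\dots,s$ in the order of their points $y_j$. By (3.7),

$$|x_j-x_k|<N\quad\Longrightarrow\quad|j-k|\le q_0\bigl(4|x_j-x_k|+8w+1\bigr).$$

So for $0\le t\le N$, the inequality $|j-k|\ge t$ implies $|x_j-x_k|\ge t/(4q_0)-3w$. Split the exponential in (2.2) into two equal factors. Estimating one by this inequality and summing the other over $k$ gives (3.2).

*Conclusion.* Lemma 3.5 and (2.3) give a set $S$ with $I\subset S\subset J$ and

$$\|A_S^{-1}\|\le C:=g(1+2C_1).$$

This proves (a), and also (b) with $\rho=2a+w$.

For any $v\in\ell^2(I_0)$ we have $u_S-v=A_S^{-1}(b-Av)_S$. Hence

$$\|u_S-v\|\le C\|b-Av\|\le C\|u-v\|,$$

and (3.1) follows from the triangle inequality. ∎

The sets in Theorem 3.1 do not depend on $b$. In particular, the sections from part (a) give a Galerkin method that converges for every right-hand side.

**COROLLARY 3.6.** *Let $\nu=2$, and let $A$ be a real band operator, not necessarily symmetric, with $\|A\|\le1$ and $\|A^{-1}\|=1/d$. For every $m\ge1$ there are sets $S,S'$ of equal cardinality between $\Lambda_m$ and $\Lambda_{m+w}$ such that $\|(A_{SS'})^{-1}\|$ is bounded in terms of $d,w,q$ only.*

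*Proof.* Apply Theorem 3.1(a) to $\begin{bmatrix}0&A\\A^T&0\end{bmatrix}$, with $2q$ unknowns per point. A section of this operator is invertible only if its off-diagonal block is square and invertible, and the two inverses then have the same norm. ∎

## 4. A lower bound

We now show that Theorem 3.1 fails for complex operators and in high dimensions. The operators and the obstruction are known from the theory of topological insulators [5, 16]. We need a quantitative statement that covers all finite sets.

Let $\nu\in\{2,4\}$. Let $\gamma_0,\dots,\gamma_\nu$ be anticommuting Hermitian matrices of order $2^{\nu/2}$ with $\gamma_k^2=1$. The Wilson–Dirac operator $H$ is the convolution operator on $\mathbb Z^\nu$ with symbol

$$\sum_{k=1}^\nu\gamma_k\sin\xi_k+\gamma_0\Bigl(1-\nu+\sum_{k=1}^\nu\cos\xi_k\Bigr),$$

scaled to have norm one. It has bandwidth one. It is boundedly invertible because the square of its symbol is a positive scalar function.

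For $z\in\mathbb Z^\nu\setminus\{0\}$, with Euclidean norm $\|z\|$, put

$$F(z)=\frac{z_1+\mathrm iz_2}{\|z\|}\quad(\nu=2),\qquad F(z)=\frac1{\|z\|}\begin{bmatrix}z_1+\mathrm iz_2&z_3+\mathrm iz_4\\-z_3+\mathrm iz_4&z_1-\mathrm iz_2\end{bmatrix}\quad(\nu=4),$$

and let $F(0)=1$. Multiplication by $F(x_j)$ is a unitary operator $F$ in $\ell^2(\mathcal X)\otimes\mathbb C^{\nu/2}$. Operators in $\ell^2(\mathcal X)$ act there on the first factor. If $\Pi$ is the negative spectral projector of $A$, put

$$D=\Pi-F\Pi F^*,\qquad\operatorname{ind}A=\dim\ker(D-1)-\dim\ker(D+1).$$

We use two published facts.

1. For $0<\lambda<1$, the eigenvalues $\lambda$ and $-\lambda$ of a compact difference of orthogonal projectors have equal multiplicities. When $D$ is compact, $\operatorname{ind}A$ equals, up to sign, the Fredholm index of $\Pi F\Pi$ on the range of $\Pi$ [1].
2. For $A=H$, the operator $D$ is compact, and this Fredholm index equals, up to sign, the top Chern number of $\Pi$, which is $\pm1$. See [15] and [16, Sections 2.2.4 and 6.4].

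**THEOREM 4.1.** *Let $A$ be either*

(a) *the complex Hermitian operator $H$ with $\nu=2$, or*

(b) *the real symmetric operator $\begin{bmatrix}\operatorname{Re}H&-\operatorname{Im}H\\\operatorname{Im}H&\operatorname{Re}H\end{bmatrix}$ with $\nu=4$, the real and imaginary parts being taken entrywise.*

*There is $c>0$ such that $\|A_S^{-1}\|\ge cm$ for every $m\ge1$ and every finite set $S\supset\Lambda_m$.*

*Proof.* In case (a), $\operatorname{ind}A=\pm1$. In case (b), a constant unitary transformation of the unknowns at each point turns $A$ into $H\oplus\overline H$. For $\nu=4$,

$$\overline F=OFO^{-1},\qquad O=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

Complex conjugation therefore shows that $\operatorname{ind}\overline H=\operatorname{ind}H$, and $\operatorname{ind}A=\pm2$.

In both cases $D$ is compact. Choose $\lambda\in(0,1)$ and $\varepsilon>0$ such that $\pm\lambda$ are at distance greater than $\varepsilon$ from its spectrum.

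Let $A_S$ be nonsingular. Put $A'=A_S\oplus1$ and $\delta=\min(d,1/\|A_S^{-1}\|)$, and define $\Pi'$ and $D'$ from $A'$. Since $\Pi'$ has finite rank, $\operatorname{tr}D'=0$. By fact 1, $D'$ has equally many eigenvalues above $\lambda$ and below $-\lambda$. For $D$ these numbers differ by $\operatorname{ind}A\ne0$. Hence

$$\|D-D'\|\ge\varepsilon. \tag{4.1}$$

We next bound this norm from above. Let $A_1,A_2$ be bounded self-adjoint operators with spectra outside $(-\delta,\delta)$ and negative spectral projectors $\Pi_1,\Pi_2$. For bounded $X$,

$$\Pi_1X-X\Pi_2=\frac1{2\pi}\int_{-\infty}^{\infty}(A_1-\mathrm it)^{-1}(A_1X-XA_2)(A_2-\mathrm it)^{-1}dt,$$

and therefore

$$\|\Pi_1X-X\Pi_2\|\le\frac{\|A_1X-XA_2\|}{2\delta}. \tag{4.2}$$

Put $\chi(z)=\max(0,1-\|z\|/m)$ and $F_0=(1-\chi)F$. Both functions have Lipschitz constant at most $1/m$. Their commutators with $A$ and with $A'$ thus have norms at most $c_1/m$, where $c_1$ is an absolute constant. Since $\chi$ vanishes outside $\Lambda_{m-1}$, we also have $\chi A'=\chi A$.

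By (4.2), each of the operators

$$[\Pi,F_0],\qquad[\Pi',F_0],\qquad[\Pi',\chi],\qquad\Pi\chi-\chi\Pi'$$

has norm at most $c_1/(2m\delta)$. The last two give $\|(\Pi-\Pi')\chi\|\le c_1/(m\delta)$. From

$$(D-D')F=[\Pi,F_0]-[\Pi',F_0]+(\Pi-\Pi')\chi F-F\chi(\Pi-\Pi')$$

we obtain $\|D-D'\|\le3c_1/(m\delta)$.

Together with (4.1), this gives $1/\delta\ge\varepsilon m/(3c_1)$. The assertion follows for $m>3c_1/(\varepsilon d)$. For the remaining $m$, use $\|A_S^{-1}\|\ge1$ and decrease $c$. ∎

Consequently, no sequence of finite sets exhausting $\mathcal X$ is stable for these operators. If the sections are nonsingular, the uniform boundedness principle gives a right-hand side with unbounded approximants. Uncoupled copies on parallel layers give examples in all higher dimensions. Case (a) also shows that the linear dependence on $s$ in Theorem 2.3 has the correct order for complex Hermitian operators.

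## 5. Concluding remarks

**REMARK 5.1.** The obstruction in Theorem 4.1(a) disappears if the real and imaginary parts of an unknown may be retained separately. The real form of a complex Hermitian band operator is a real symmetric band operator, so Theorem 3.1 applies to it. The indices of $H$ and $\overline H$ cancel for $\nu=2$, whereas they add for $\nu=4$.

**REMARK 5.2.** Theorem 3.1 is an existence theorem. The proof gives constants that are doubly exponential in a polynomial of $1/d$, $w$, and $q$. We claim neither that this dependence is necessary nor that the construction is a practical algorithm.

**REMARK 5.3.** Lemma 3.4 is related in spirit to Anderson localization on a strip [9]. There the potential is independent and identically distributed, and the conclusion is pure point spectrum. Here the background is arbitrary, the signs are chosen, and the conclusion of Lemma 3.5 is a uniform bound on the inverse.

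**REMARK 5.4.** We do not know whether Theorem 3.1 holds for $\nu=3$. The boundary is then two-dimensional, so the cost of detaching a block in the proof of Lemma 3.3 is no longer bounded. The index used in Section 4 gives no real example in that dimension.
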